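# When IS-GRPO Stops Learning: A Waiting-Time Perspective on Variance Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

IS-GRPO draws each training prompt in proportion to its reward standard deviation, and has an $O(1/\sqrt T)$ convergence guarantee when these deviations are known. Its implementation replaces them by moving averages that are refreshed only when a prompt is drawn. We determine what the resulting algorithm learns. With group size $G$ and decay $\lambda$, the sampler has a phase transition at the success probability $p$ satisfying $p^G+(1-p)^G=\lambda$. For log-linear policies with orthogonal prompts and step size $T^{-\beta}$, we give a formula for the limiting accuracies. A single prompt that cannot be fully learned keeps every learnable prompt bounded away from accuracy one, and sufficiently hard prompts never improve. On a two-prompt instance, no bounded step-size schedule beats the rate $1/\log^2T$. The stall also occurs without orthogonality. Finally, we show that the oracle can be removed. A tracker storing one counter per prompt reproduces the oracle's long-run frequencies exactly, and restores the $O(1/\sqrt T)$ guarantee with sampled gradients and any $G\ge2$.

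## 1 Introduction

Group Relative Policy Optimization (GRPO) learns from a prompt only when the sampled responses disagree in reward (Shao et al., 2024). It is therefore natural to spend rollouts where the reward variance is high. Ge, Yin, Liang and Zhang (2026) make this precise with IS-GRPO, which draws prompts in proportion to their reward standard deviation. They prove convergence with no condition on interference between prompts.

Their theorem uses the true standard deviations. Their implementation keeps a tracker $s_i$ for each prompt and draws prompts in proportion to it. When prompt $i$ is drawn, it sets $s_i\leftarrow0.9\,s_i+0.1\,\hat\sigma$, where $\hat\sigma$ is the standard deviation within the group. They note that this estimate is noisy and lagged. It also controls when its own next correction arrives, so its errors need not average out. This leads to our question:

*What does IS-GRPO learn when it has to track the variances that it samples by?*

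The answer comes from the waiting time between two draws of a prompt. A run of $L$ zero-variance groups has probability exponentially small in $L$, but it causes a delay exponentially large in $L$. Waiting times therefore have a power-law tail. Its exponent decides how many draws a prompt receives, and the prompt is learned only while that number exceeds the inverse step size. Our contributions are as follows.

- **The sampling law.** We find the long-run frequencies and their phase transition. We also prove a finite-time starvation bound that holds for every policy class and every optimizer.
- **When tracking provably hurts.** Under orthogonality we compute the limiting accuracies. The algorithm fails to approach a stationary point on *every* instance in which some prompts can be fully learned and some cannot. We extend the stall to interfering prompts.
- **How to track exactly.** After the $j$-th consecutive draw whose first two rewards agree, we multiply the tracker by $2j/(2j+1)$. This gives exactly the intended frequencies. With the matching normalization, it yields an oracle-free guarantee that asymptotically keeps the acceleration factor of Ge et al.

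**Related works.** Appendix A discusses prompt selection, implied objectives, self-selected sampling and adaptive importance sampling, and credits the techniques that we use.

## 2 Preliminaries and Problem Settings

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathcal F_t$ for the history before step $t$. "With high probability" (whp) means with probability tending to one as $T\to\infty$. The symbols $O_P$ and $o_P$ denote orders in probability. Constants may depend on the instance, the initialization and the fixed hyperparameters, unless they are called absolute.

### 2.1 Problem Setup

We use the model of Ge et al. There are $n$ prompts and $K\ge2$ outputs. Each prompt has exactly one correct output, with reward $1$, and the other outputs have reward $0$. The policy is $\pi_\theta(j\mid i)\propto\exp(x_{ij}^\top\theta)$. The matrix $X_i$ has rows $x_{ij}^\top$, and $X_{\max}=\max_i\|X_i\|>0$.

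Let $p_i(\theta)$ be the success probability on prompt $i$, and let $V_i=p_i(1-p_i)$. The objective is $J=\frac1n\sum_ip_i$.

For a wrong output $j$, let $z_{ij}$ be the feature of the correct output minus $x_{ij}$. Then $\|z_{ij}\|\le R:=\sqrt2X_{\max}$, and the log-odds of success are
$$\ell_i(\theta)=\log\frac{p_i}{1-p_i}=-\log\sum_{j\text{ wrong}}e^{-z_{ij}^\top\theta}.$$
Put $p_i^*=\sup_\theta p_i(\theta)$ and $\ell_i^*=\sup_\theta\ell_i(\theta)$. We call prompt $i$ *learnable* if $p_i^*=1$ and *capped* otherwise.

A group consists of $G\ge2$ independent responses, of which $k$ are correct. It is *mixed* if $0<k<G$ and *silent* otherwise. Let $\hat\sigma=\sqrt{k(G-k)}/G$. Let $\bar z$ be the average of $z_{ij}$ over the wrong responses, with $\bar z=0$ for a silent group. The GRPO gradient, computed with standardized advantages, equals $\hat\sigma\bar z$. For a mixed group,
$$\sigma_1:=\sqrt{G-1}/G\le\hat\sigma\le1/2 .$$

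**Lemma 2.1.** For every prompt $i$:

(a) $\ell_i$ is concave, $R$-Lipschitz and $R^2$-smooth. Also $\nabla p_i=V_i\nabla\ell_i$, and $p_i$ is $R^2/4$-smooth.

(b) Given the rewards of a mixed group, $\bar z$ has mean $\nabla\ell_i$.

(c) For each $l<\ell_i^*$, the norm $\|\nabla\ell_i\|$ is bounded away from zero on $\{\ell_i\le l\}$.

(d) If $i$ is learnable, then $\inf_\theta\|\nabla\ell_i\|>0$. If $i$ is capped, then $p_i^*\le1/2$.

The proof is in Appendix B.

### 2.2 IS-GRPO

Oracle IS-GRPO draws $i$ with probability proportional to $\sqrt{V_i}$ and moves along $\nabla p_i/(2\sqrt{V_i})$. For $\eta\le1/(2X_{\max}^2)$, Ge et al. prove
$$\min_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac45C(T)\,\frac{1-J(\theta_0)}{\eta T}+O(\eta X_{\max}^4).\tag{1}$$
Here $C(T)$ is $5/2$ times an upper bound on the average of $\sqrt{V_i}$ over prompts and steps. We study their implemented rule, with one prompt per step and plain gradient ascent as in their theory.

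**Algorithm 1 (Tracked IS-GRPO).** Fix $\lambda\in(0,1)$ and set $s_i=1/2$ for all $i$. At each step $t=0,\dots,T-1$:

1. Draw $i$ with probability $s_i/S_t$, where $S_t=\sum_js_j$, and sample a group.
2. Set $\theta_{t+1}=\theta_t+\eta\,\hat\sigma\bar z$.
3. Set $s_i\leftarrow\lambda s_i+(1-\lambda)\hat\sigma$.

Trackers stay in $(0,1/2]$. After a mixed group, the tracker is at least $c_0:=(1-\lambda)\sigma_1$. We write $N_i(T)$ for the number of draws of prompt $i$ in $T$ steps.

## 3 Theoretical Results

### 3.1 Sampling Law of the Tracker

A group is silent with probability $q(p)=p^G+(1-p)^G$. Define the *waiting exponent*
$$\alpha(p)=\frac{\log q(p)}{\log\lambda},\qquad\bar\alpha(p)=\min\{\alpha(p),1\}.$$
The function $\alpha$ is symmetric about $1/2$, strictly increasing on $[0,1/2]$, and zero at $0$ and $1$. A prompt is *active* if $\alpha(p_i)>1$, that is, if $q(p_i)<\lambda$.

Let $\hat\sigma_0,\hat\sigma_1,\dots$ come from independent groups with success probability $p$. Define
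$$\tilde s=(1-\lambda)\sum_{j\ge0}\lambda^j\hat\sigma_j,\qquad\phi(p)=\frac1{\mathbb E[1/\tilde s]}.$$

**Theorem 3.1 (Frequencies at a fixed policy).** Run Algorithm 1 with $\eta=0$.

(a) We have $\phi(p)>0$ if and only if $q(p)<\lambda$. If some prompt is active, then almost surely
$$\frac{N_i(T)}T\to\frac{\phi(p_i)}{\sum_j\phi(p_j)}.$$

(b) In all cases, $\log N_i(T)/\log T\to\bar\alpha(p_i)/\max_j\bar\alpha(p_j)$ in probability.

Thus, in the presence of one active prompt, every inactive prompt has limiting frequency zero despite its positive variance. The next theorem lets the policy change arbitrarily.

**Theorem 3.2 (Starvation for any policy and optimizer).** Use steps 1 and 3 of Algorithm 1, with any $\mathcal F_t$-measurable success probabilities $p_{t,j}$. Let $\kappa_0\le\kappa_1\le T$ be stopping times, and let $0<a\le1$ and $q_0<\lambda$. Suppose that:

- a fixed prompt $u$ has $q(p_{t,u})\le q_0$ for all $t<\kappa_1$;
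- prompt $i$ has $\alpha(p_{t,i})\le a$ for all $t\in[\kappa_0,\kappa_1)$.

Let $N$ and $N^{\rm mix}$ count the draws and the mixed groups of $i$ during $[\kappa_0,\kappa_1)$. Then
$$\mathbb EN^{\rm mix}\le(1-\lambda^a)\,\mathbb EN\le A_T^a-1,\qquad A_T:=1+\frac T{2\sigma_1(\lambda-q_0)}.$$

Both proofs are in Appendix C.

*Remark.* As $p\to0$, we have $\alpha(p)\sim Gp/\log(1/\lambda)$. Suppose that a prompt stays at a small success probability $p$ while another stays active with $q\le q_0$. The hard prompt then needs $\exp(\Omega(1/p))$ steps to have an even chance of one mixed group. Under uniform sampling it needs $O(n/(Gp))$ steps.

### 3.2 Limiting Accuracy under Orthogonal Representation

**Assumption 1 (Orthogonality).** $X_iX_j^\top=0$ for all $i\ne j$.

Under this assumption, an update on one prompt does not change the policy on any other. Prompts interact only by competing for draws.

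For $0\le a\le\alpha(1/2)$, let $\varepsilon_a\in[0,1/2]$ be the solution of $q(\varepsilon_a)=\lambda^a$. Write $p_i^0=p_i(\theta_0)$.

**Theorem 3.3 (Limiting accuracies).** Suppose Assumption 1 holds. Run Algorithm 1 for $T$ steps with step size $\eta\asymp T^{-\beta}$, where $0<\beta<1$. Define
$$b_i=\min\{\alpha(p_i^0),\ \beta\bar\alpha(p_i^*)\},\qquad b=\max_ib_i .$$
Then, in probability,
$$p_i(\theta_T)\to\begin{cases}p_i^0&\text{if }p_i^0\notin[\varepsilon_b,1-\varepsilon_b],\\[2pt]\min\{p_i^*,\,1-\varepsilon_b\}&\text{if }p_i^0\in(\varepsilon_b,1-\varepsilon_b).\end{cases}$$
If $b>0$ and exactly one prompt $u$ has $b_u=b$, then also $N_u(T)/T\to1$ and $p_u(\theta_T)\to p_u^*$ in probability.

A learnable prompt has $b_i=0$, and a capped prompt has $b_i>0$. If all prompts are learnable, the algorithm therefore learns them all. One capped prompt is enough to change this.

**Corollary 3.4.** In the setting of Theorem 3.3, suppose there is at least one learnable prompt and at least one capped prompt. Then there is $c>0$ such that
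$$\min_{t\le T}\|\nabla J(\theta_t)\|\ge c\quad\text{whp}.$$
If step 1 instead draws uniformly, or in proportion to the true $\sqrt{V_i}$, then $p_i(\theta_T)\to p_i^*$ in probability for every $i$.

The comparison uses the same sampled updates, so the failure is due to the tracker.

*Remark.* If some capped prompt is initially active, then $b=\beta$. Every learnable prompt that starts in $(\varepsilon_\beta,1-\varepsilon_\beta)$ then stops at the same accuracy, namely the larger root of
$$p^G+(1-p)^G=\lambda^\beta .$$
This ceiling does not depend on the features, on $n$, or on the constant in the step size.

Larger steps raise the ceiling, but they do not restore a polynomial rate.

**Theorem 3.5 (Lower bound for every bounded schedule).** Suppose Assumption 1 holds and $q(1/K)<\lambda$. Suppose one prompt is learnable and another has the same feature vector for all outputs. For each $\bar\eta>0$ there is $c>0$ such that, for all large $T$ and all $\mathcal F_t$-measurable step sizes $\eta_t\in[0,\bar\eta]$, Algorithm 1 satisfies
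$$\min_{t\le T}\mathbb E\|\nabla J(\theta_t)\|^2\ge\frac c{\log^2T}.$$

The proofs for this subsection are in Appendix D.

### 3.3 Removing the Orthogonality Assumption

With shared features, a starved prompt can improve through updates on other prompts. We show that this does not remove the stall.

**Assumption 2 (A separable part).** There are a nonempty set $\mathcal A\subseteq[n]$, a unit vector $v$ and $\gamma>0$ such that, for all wrong outputs $j$, we have $v^\top z_{ij}\ge\gamma$ if $i\in\mathcal A$ and $v^\top z_{ij}=0$ if $i\notin\mathcal A$.

Moving along $v$ then solves every prompt in $\mathcal A$ at no cost to the others. Let $P$ be the orthogonal projection onto the span of $\{z_{ij}:i\notin\mathcal A\}$.

**Theorem 3.6 (Stalling without orthogonality).** Suppose Assumption 2 holds and $\eta\asymp T^{-\beta}$ with $0<\beta<1$. Fix a prompt $u$, a level $q_0<\lambda$ and a radius $D$. For Algorithm 1, let
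$$\kappa=T\wedge\min\{t:\ q(p_u(\theta_t))>q_0\ \text{ or }\ \|P\theta_t\|>D\}.$$
There are $C,c>0$ such that whp, for all $t<\kappa$, we have $\|\theta_t\|\le C$ and $\|\nabla J(\theta_t)\|\ge c$.

The proof is in Appendix E. As an example, take any jointly separable set of prompts, with arbitrary interference, and add one prompt whose outputs all have the same features. If $q(1/K)<\lambda$, then $P=0$ and we may take $q_0=q(1/K)$, so $\kappa=T$.

### 3.4 Removing the Oracle

Theorem 3.1 shows that frequencies follow the *harmonic* mean of the tracker. We should therefore make $1/s_i$ an unbiased estimate of $V_i^{-1/2}$. Define
$$h(L)=\prod_{j=1}^L\Big(1+\frac1{2j}\Big),\qquad h(0)=1,\qquad\hat v=\frac{k(G-k)}{G(G-1)}.$$

**Algorithm 2 (Streak IS-GRPO).** Keep a counter $L_i$ for each prompt, initially $0$, and let $s_i=1/(\sqrt2\,h(L_i))$. At each step:

1. Draw $i$ with probability $s_i/S_t$ and sample a group.
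2. Set $\theta_{t+1}=\theta_t+\eta g_t$, where $g_t=\hat v\bar z/(2s_i)$.
3. If the first two responses have different rewards, reset $L_i$ to $0$. Otherwise increase $L_i$ by one.

The vector $\hat v\bar z$ is the unbiased leave-one-out estimate of $\nabla p_i$. So Algorithm 2 is oracle IS-GRPO with sampled gradients, and with $s_i$ replacing $\sqrt{V_i}$ in both the sampler and the normalization.

**Theorem 3.7 (Exact frequencies).** With $\eta=0$, Algorithm 2 satisfies
$$\frac{N_i(T)}T\to\frac{\sqrt{V_i}}{\sum_j\sqrt{V_j}}\quad\text{almost surely}.$$
Moreover, $1/(\sqrt2h(L))$ is the only positive function of the counter whose stationary harmonic mean, taken over draws of the prompt, equals $\sqrt{p(1-p)}$ for all $p\in(0,1)$.

For the convergence result, define
$$\mu_t=\frac1n\sum_i\sqrt{V_i(\theta_t)},\qquad C(T)=\frac5{2T}\sum_{t<T}\mathbb E\mu_t,\qquad U_T=\frac{1-J(\theta_0)}{\eta T}+\frac{\eta X_{\max}^4}{4\pi}.$$

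**Theorem 3.8 (Convergence without an oracle or orthogonality).** For every instance, every $G\ge2$ and every $\eta>0$, Algorithm 2 satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\sqrt2\,U_T .$$
Furthermore, with $\rho=n(T^{-1}+\eta X_{\max}^2)$ and an absolute constant $c$,
$$\Big(\mathbb E\min_{t<T}\|\nabla J(\theta_t)\|\Big)^2\le\Big(\frac45C(T)+c\rho^{1/12}\Big)U_T .$$

Both proofs are in Appendix F.

*Remark.* At $\eta=1/(X_{\max}^2\sqrt T)$, the first bound is $O(X_{\max}^2/\sqrt T)$, with no dependence on $n$ or on the smallest success probability. As $\rho\to0$, the second bound recovers the factor $\frac45C(T)$ of (1), for a slightly weaker stationarity criterion. The term linear in $\eta$ differs from that in (1) because our gradients are sampled.

## 4 Numerical Illustration

The following values are computed from the formulas above. We ran no training experiments. The last two columns assume $\beta=1/2$ and an initially active capped prompt. The first row uses the hyperparameters of Ge et al.

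| $G$ | $\lambda$ | Active range of $p$ | No learning below | Accuracy ceiling |
|---|---|---|---|---|
| 8 | 0.9 | 1.31% to 98.69% | 0.66% | 99.34% |
| 4 | 0.9 | 2.60% to 97.40% | 1.31% | 98.69% |
| 8 | 0.5 | 8.30% to 91.70% | 4.24% | 95.76% |

The larger loss falls on hard prompts. Take $G=8$, $\lambda=0.9$, and two prompts with success probabilities $1/2$ and $10^{-4}$. The oracle gives the second prompt about 2% of the draws. By Theorem 3.2, Algorithm 1 draws it fewer than $300$ times in expectation during $10^{12}$ steps. With probability above $3/4$, it never produces a gradient in that time.

## 5 Conclusion

A moving average that schedules its own updates changes the limit of IS-GRPO. One exponent, $\alpha(p)$, determines which prompts are starved and where learning stops. Replacing geometric decay by the product $1/h(L)$ gives the intended frequencies, and normalizing by the same tracker restores convergence.

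**Limitation.** Our negative results concern long runs. They contradict neither the oracle theorem of Ge et al. nor their experiment, which makes about 31 draws per prompt. The formula in Theorem 3.3 does not cover prompts that start exactly at a threshold. Without orthogonality, we prove a stall up to the time $\kappa$ but do not identify the limit. Only Theorem 3.2 applies to neural policies and AdamW. Algorithm 2 is untested on language models, and the exponent $1/12$ is not optimized.

## Appendix

## A Related Work

**Prompt selection.** The closest work is Ge et al. (2026), which supplies the model, the oracle guarantee and the tracker. Starvation is a recognized practical risk. Schaul et al. (2016) and Xu and Ding (2025) add a constant to the priorities, and Fatemi (2026) periodically retests discarded prompts. Such devices prevent starvation by forcing draws even when the variance is negligible. GRESO (Zheng et al., 2025) already uses streaks of silent groups to skip prompts. We know of no earlier formula for the accuracies reached under a tracked sampler.

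**Implied objectives.** Davis and Recht (2025) identify the objectives of common advantage rules, and Bay and Yearick (2026) record the identity $\hat\sigma\bar z$ for the GRPO gradient. Okonkwo et al. (2026) derive the objective of a sampler whose weights depend on the true success probability, and observe stale estimates empirically. Zhang (2026) treats reward-dependent stopping and selection within a step, and obtains non-polynomial weights from stopping times. Our results concern the feedback across steps between an estimate and the time of its next update.

**Self-selected sampling.** The persistence of underestimates is the hot stove effect (Denrell and March, 2001; Denrell, 2007). The weighting of states by holding times in Theorem 3.1 is familiar from that literature. Power-law waiting times arise by the same mechanism in trap models (Bouchaud, 1992) and in exponential backoff. We use the exponential-clock embedding of Athreya and Karlin (1968). Appendix E adapts the perceptron argument of Novikoff (1962), and Assumption 2 is modeled on the decomposition of Ji and Telgarsky (2019).

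**Adaptive importance sampling.** Dividing by the sampling weight to remove bias is standard. Borsos et al. (2018) and El Hanchi and Stephens (2020) learn sampling distributions from bandit feedback, with regret bounds and a lower bound on each sampling probability. Estimating non-polynomial functions of a Bernoulli parameter from run lengths goes back to inverse binomial sampling (DeGroot, 1959). Algorithm 2 applies that idea to the holding time and needs no exploration parameter.

## B Proof of Lemma 2.1

Drop the index $i$. The law of a response conditioned on being wrong is $\nu_j(\theta)=\exp(\ell(\theta)-z_j^\top\theta)$. Differentiation gives
$$\nabla\ell=\mathbb E_\nu z,\qquad\nabla^2\ell=-\mathrm{Cov}_\nu(z).$$
This proves (b) and the claims about $\ell$ in (a). Next, $\nabla p=V\nabla\ell$ and $\nabla^2p=V(\nabla^2\ell+(1-2p)\nabla\ell\nabla\ell^\top)$. For a unit vector $y$, it follows that
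$$|y^\top\nabla^2p\,y|\le V\,\mathbb E_\nu(y^\top z)^2\le R^2/4 .$$

For (c), suppose $\ell(\theta_m)\le l$ and $\nabla\ell(\theta_m)\to0$. Along a subsequence, $\nu(\theta_m)\to\bar\nu$ with $\mathbb E_{\bar\nu}z=0$. For every $\theta$,
$$\mathrm{KL}(\bar\nu\,\|\,\nu(\theta))=\sum_j\bar\nu_j\log\bar\nu_j-\ell(\theta).$$
The left side is nonnegative and tends to zero along the subsequence. Hence $\ell(\theta_m)\to\ell^*$, a contradiction.

For (d), suppose first that $0\notin\mathrm{conv}\{z_j\}$. A separating direction sends $p$ to $1$, and $\|\nabla\ell\|$ is at least the distance from $0$ to this hull. If instead $0\in\mathrm{conv}\{z_j\}$, then every $\theta$ has some $z_j^\top\theta\le0$, so $\ell\le0$. ∎

## C Analysis of the Sampling Law

### C.1 Auxiliary Lemma

Give each prompt a clock that rings at rate $s_i$, and draw the prompt when its clock rings. The resulting sequence of draws has the law of the algorithm. We let this process run forever.

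Suppose the policy is fixed, or Assumption 1 holds and the step size is constant. Each prompt then evolves on its own. For one prompt, let $p_m,\ell_m,s_m$ denote its state after $m$ of its own draws. The time between its $m$-th and $m'$-th draws is
$$H(m,m')=\sum_{m\le j<m'}\xi_j/s_j,$$
where the $\xi_j$ are independent unit exponentials, independent of the states.

**Lemma C.1.** Let $\kappa$ be a stopping time for these states, and work on $\{\kappa<\infty\}$. The following hold uniformly over the evolution of $p_m$.

(i) Let $0<a<\min\{a',1\}$ and suppose $s_\kappa\ge c_0$. Let $\kappa'$ be the first $m\ge\kappa$ with $\alpha(p_m)<a'$. Then
$$\mathbb E\big[H(\kappa,\kappa'\wedge(\kappa+M))^a\big]=O(M).$$

(ii) Let $0<a'<a$. As $M\to\infty$,
$$\mathbb P\big(\alpha(p_m)\le a'\text{ for all }m\in[\kappa,\kappa+M),\ \ H(\kappa,\kappa+M)\le M^{1/a}\big)\to0 .$$

*Proof.* (i) Put $y_m=\mathbb E[s_{\kappa+m}^{-a};\ \kappa+m\le\kappa']$. Before $\kappa'$, a group is silent with probability at most $\lambda^{a'}$. Hence $y_{m+1}\le\lambda^{a'-a}y_m+c_0^{-a}$, and $y_m$ is bounded. The claim follows from the subadditivity of $x^a$ and from $\mathbb E\xi_j^a\le1$.

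(ii) Choose $a''\in(a',a)$, and let $r=O(\log M)$ be the least integer with $\lambda^r\le M^{-1/a''}$. Split the $M$ draws into blocks of length $r+1$. Call a block *good* if the condition $\alpha\le a'$ fails in it, or if its first $r$ groups are silent.

Given the past, a block is good with probability at least $\lambda^{a'r}\ge\lambda^{a'}M^{-a'/a''}$. There are $\Omega(M/\log M)$ blocks, so some block is good with probability tending to one. If the condition never fails, the last holding time in the first good block is at least $\xi M^{1/a''}$, where $\xi$ is an independent unit exponential. This exceeds $M^{1/a}$ with probability tending to one. ∎

### C.2 Proof of Theorem 3.1

Let $L$ be the first index with $\hat\sigma_L>0$ in the definition of $\tilde s$. Then $\mathbb P(L=j)=(1-q)q^j$ and $c_0\lambda^L\le\tilde s\le\lambda^L/2$. So $\mathbb E[1/\tilde s]$ is finite exactly when $q<\lambda$.

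Let $\tilde s_m$ be the stationary tracker driven by the same groups as $s_m$, extended by an independent past. Then $s_m-\tilde s_m=\lambda^m(s_0-\tilde s_0)$. Also $\lambda^{-m}\tilde s_m\to\infty$ almost surely, because infinitely many groups are mixed. Thus $s_m/\tilde s_m\to1$.

The ergodic theorem for nonnegative variables now gives $H(0,M)/M\to1/\phi(p)\in(0,\infty]$. Hence prompt $i$ is drawn at long-run rate $\phi(p_i)$ in continuous time. Dividing by the total rate proves (a).

For (b), combine Lemma C.1 with the bound $H(0,M)\ge2\sum_{j<M}\xi_j$. This gives $H(0,M)=M^{1/\bar\alpha(p)+o_P(1)}$. By monotonicity, prompt $i$ has $\tau^{\bar\alpha(p_i)+o_P(1)}$ draws by time $\tau$. The $T$-th draw overall therefore occurs at time $T^{1/\max_j\bar\alpha(p_j)+o_P(1)}$, and monotonicity again gives (b). ∎

### C.3 Proof of Theorem 3.2

Let $Z_{t,j}=1/(2s_{t,j})\ge1$, so that $Z_{0,j}=1$. Prompt $j$ is drawn with probability $1/(2Z_{t,j}S_t)$. A silent group multiplies $Z$ by $1/\lambda$. After a mixed group, the new value is at most $\min\{Z/\lambda,\,1/(2c_0)\}$. Put
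$$\tau=\mathbb E\sum_{t<\kappa_1}\frac1{2S_t}.$$

Before $\kappa_1$, the conditional drift of $Z_{t,u}$ is at most $-(1-q_0/\lambda)/(2S_t)+1/(2c_0)$. Since $Z_{\kappa_1,u}\ge Z_{0,u}$, summing gives
$$\tau\le\frac{\lambda T}{2c_0(\lambda-q_0)}.$$
The conditional drift of $Z_{t,i}$ is always at most $(1/\lambda-1)/(2S_t)$. Therefore
$$\mathbb EZ_{\kappa_1,i}\le1+(1/\lambda-1)\tau\le A_T .$$

At a draw of $i$ during $[\kappa_0,\kappa_1)$, the silent probability $q$ is at least $\lambda^a$. The expected increase of $Z^a$ at that draw is at least
$$(q\lambda^{-a}-1)Z^a+1-q\ \ge\ q(\lambda^{-a}-1)\ \ge\ 1-\lambda^a .$$
Summing, and using $Z_{\kappa_0,i}\ge1$ and Jensen's inequality, we obtain
$$(1-\lambda^a)\,\mathbb EN\le\mathbb EZ_{\kappa_1,i}^a-1\le A_T^a-1 .$$
Each of these draws is mixed with conditional probability at most $1-\lambda^a$, which gives the remaining inequality. ∎

## D Analysis under Orthogonal Representation

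### D.1 Auxiliary Lemmas

In this subsection Assumption 1 holds and $\eta\asymp T^{-\beta}$. Fix one prompt and index its state by its own draws. Each draw changes $\ell_m$ by at most $\eta R/2$. Let $\kappa(l)=\min\{m:\ell_m\ge l\}$.

**Lemma D.1.** Fix $l<\ell^*$ and $\delta>0$.

(a) Whp, $\ell_m\ge l-\delta$ for all $m\in[\kappa(l),T]$. Also, whp, $\ell_m\ge\ell_0-\delta$ for all $m\le T$.

(b) $\kappa(l)=O_P(1/\eta)$.

*Proof.* By Lemma 2.1(c), there is $\gamma>0$ with $\|\nabla\ell\|\ge\gamma$ on $\{\ell\le l\}$. Let $Y=(\ell_{m+1}-\ell_m)/\eta$, so that $|Y|\le\hat\sigma R$. Suppose $\ell_m\le l$ and $\eta$ is small. Conditioning on the past and on $k$, Lemma 2.1(a,b) gives
$$\mathbb E[Y\mid k]\ge\hat\sigma\gamma^2-\tfrac12\eta\hat\sigma^2R^4\ge\tfrac12\hat\sigma\gamma^2.\tag{2}$$
Take $c=\min\{\gamma^2/R^2,\,2/R\}$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb E[e^{-cY}\mid k]\le1$. So $e^{-c\ell_m/\eta}$ is a supermartingale while $\ell_m\le l$.

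A descent from $l$ to below $l-\delta$ contains an index $m$ with $\ell_m\in[l-\eta R/2,l)$, after which the process falls below $l-\delta$ before returning to $l$. For each fixed $m$, optional stopping bounds the probability of this event by $e^{-c(\delta-\eta R/2)/\eta}$. A union bound over $m\le T$ proves the first part of (a). The second part is the case of level $\ell_0-\delta/2$ and tolerance $\delta/2$.

For (b), we may assume $l>\ell_0$. On $[\ell_0-1,l)$, the probability of a mixed group is bounded below. By (2), the drift there is $\Omega(\eta)$ per draw, so the exit time has mean $O(1/\eta)=o(T)$. By (a), the exit is upward whp. ∎

Write $\alpha[l]$ for the value of $\alpha$ at log-odds $l$. It is continuous, even, and strictly decreasing in $|l|$. For $x>0$, let $n_i(x)$ be the number of draws of prompt $i$ by continuous time $T^{\beta/x}$.

**Lemma D.2.** Let $l\ge\ell_0$.

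(a) If $\alpha[l]<x$, then for every $\delta>0$, whp $n_i(x)\le\kappa(l)+\delta/(\eta R)$. In particular, whp $\ell_m\le l+\delta$ for all $m\le n_i(x)$.

(b) If $l<\ell^*$ and $x<\min\{1,\alpha[\ell_0],\alpha[l]\}$, then $H(0,\kappa(l))=o_P(T^{\beta/x})$.

*Proof.* (a) It suffices to treat $\delta$ so small that $\alpha\le a'<x$ on $[l-\delta,l+\delta]$. The log-odds stay in this interval for the $M=\lfloor\delta/(\eta R)\rfloor$ draws following $\kappa(l)$. Apply Lemma C.1(ii) with $a\in(a',x)$. Whp these draws take longer than $M^{1/a}$, which exceeds $T^{\beta/x}$ for large $T$. If $\kappa(l)=\infty$, the claim is trivial.

(b) Choose $\delta>0$ and $a'>x$ with $\alpha\ge a'$ on $[\ell_0-\delta,l]$. By Lemma D.1, whp the log-odds stay in this interval before $\kappa(l)$, and $\kappa(l)=O_P(T^\beta)$. Lemma C.1(i), with $x<a<\min\{a',1\}$, gives $H(0,\kappa(l))=O_P(T^{\beta/a})$. ∎

### D.2 Proof of Theorem 3.3

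**Step 1: if $x>b_i$, then $n_i(x)=o_P(T)$.**

If $i$ is learnable, choose $l\ge\ell_0$ with $\alpha[l]<x$. Lemmas D.2(a) and D.1(b) give $n_i(x)=O_P(T^\beta)$. If $\alpha(p_i^0)<x$, the same bound follows with $l=\ell_0$.

In the remaining case, $i$ is capped and $\beta\bar\alpha(p_i^*)<x$. If $\alpha(p_i^*)\ge1$, then $\beta/x<1$, and the claim holds because the clock rate is at most $1/2$. Otherwise, $p_m\le p_i^*\le1/2$ gives $\alpha(p_m)\le\alpha(p_i^*)<x/\beta$ for all $m$. For any $\delta>0$, apply Lemma C.1(ii) with $M=\lceil\delta T\rceil$ and $a\in(\alpha(p_i^*),x/\beta)$. It shows that $n_i(x)<M$ whp.

**Step 2: if $0<x<b_i$, then $n_i(x)\ge T$ whp.**

Here $i$ is capped, $x<1$, and $\alpha[\ell_0]>x$. Choose $l<\ell^*$, $\delta>0$ and $a$ such that
$$x/\beta<a<\min\{1,\alpha[l-\delta]\}.$$
If $l\le\ell_0$, then $\kappa(l)=0$. Otherwise $\ell_0<l<0$, so $\alpha[l]>x$ and Lemma D.2(b) applies. In both cases $H(0,\kappa(l))=o_P(T^{\beta/x})$.

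At $\kappa(l)$ the tracker is at least $c_0$, because it either has its initial value or has just seen a mixed group. By Lemma D.1(a), whp the log-odds then stay in $[l-\delta,0]$ through draw $T$. By Lemma C.1(i), these remaining draws take time $O_P(T^{1/a})=o_P(T^{\beta/x})$.

**Step 3: the limits.**

Steps 1 and 2 locate the time of the $T$-th draw overall. For each fixed $x$, whp and for all $i$,
$$N_i(T)\le n_i(x)\ \text{ if }0<x<b,\qquad N_i(T)\ge n_i(x)\ \text{ if }x>b.\tag{3}$$

Suppose $p_i^0\notin[\varepsilon_b,1-\varepsilon_b]$, that is, $\alpha(p_i^0)<b$. Take $x$ between these two numbers. By (3) and Lemma D.2(a) with $l=\ell_0$, we have $N_i(T)=o_P(1/\eta)$. Hence $p_i(\theta_T)\to p_i^0$.

Suppose instead that $\alpha(p_i^0)>b$. Let $l^\dagger\in[\ell_0,\infty]$ be the log-odds of $\min\{p_i^*,1-\varepsilon_b\}$, and fix $l<l^\dagger$. If $l\le\ell_0$, then $\kappa(l)=0$. Otherwise $\alpha[l]>b$. Taking $x$ slightly above $b$ in Lemma D.2(b) and (3) then gives $\kappa(l)\le N_i(T)$ whp. In both cases, Lemma D.1(a) shows that the final log-odds are at least $l-\delta$ whp, for every $\delta>0$.

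The matching upper bound is trivial if $l^\dagger=\ell^*$. Otherwise every $l>l^\dagger$ has $\alpha[l]<b$. Lemma D.2(a) and (3) then bound the final log-odds by $l+\delta$ whp. This proves the formula.

Finally, let $u$ be the only prompt attaining $b>0$. Choose $x\in(0,b)$ above all other $b_j$. Step 1 and (3) give $N_j(T)=o_P(T)$ for $j\ne u$. Thus $N_u(T)/T\to1$, and Lemma D.1 gives $p_u(\theta_T)\to p_u^*$. ∎

### D.3 Proof of Corollary 3.4

The capped prompt makes $b>0$. For a learnable prompt $i$, choose $l\ge\ell_0$ with $\alpha[l]<b$. By (3) and Lemmas D.1(a) and D.2(a), whp its log-odds stay in $[\ell_0-1,l+1]$ throughout the run. The per-prompt gradients are orthogonal, so
$$\|\nabla J\|\ge V_i\|\nabla\ell_i\|/n.\tag{4}$$
Lemma 2.1(d) bounds the right side below by a positive constant.

Lemma D.1 does not depend on the sampler. Fix any prompt and any $l<\ell^*$. Under uniform or oracle sampling, its draw probability is bounded below while its log-odds lie in $[\ell_0-1,l]$. It therefore reaches $l$ within $O_P(1/\eta)=o_P(T)$ steps, and whp stays above $l-\delta$ afterwards. Since $l$ and $\delta$ are arbitrary, the second claim follows. ∎

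### D.4 Proof of Theorem 3.5

Let $i$ be the learnable prompt, and put $m_t=\min\{p_i(\theta_t),1-p_i(\theta_t)\}$. The prompt with identical features satisfies the hypothesis of Theorem 3.2 with $q_0=q(1/K)$. Set $a=\log(3/2)/\log A_T$. For large $T$, we have $\varepsilon_a\asymp1/\log T$ and $\varepsilon_a<m_0$.

Let $\kappa_0$ be the first time that $m_t\le\varepsilon_a$. Let $\kappa_1$ be the time just after the next mixed group on $i$. Cap both at $T$. By orthogonality, $p_i$ is constant on $[\kappa_0,\kappa_1)$. Theorem 3.2 shows that this next mixed group occurs within the run with probability at most $A_T^a-1=1/2$.

One step changes $\log m_t=-\log(1+e^{|\ell_i(\theta_t)|})$ by at most $\bar\eta R/2$. So with probability at least $1/2$, we have $m_t\ge e^{-\bar\eta R/2}\varepsilon_a$ for all $t\le T$. The theorem follows from $V_i\ge m_t/2$, (4) and Lemma 2.1(d). ∎

## E Proof of Theorem 3.6

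Let $y_t=(I-P)\theta_t$. This vector changes only when a prompt in $\mathcal A$ yields a mixed group. Call such steps *useful*.

Split $[0,\kappa)$ into epochs of $\lceil1/\eta\rceil$ useful steps, the last possibly incomplete. For $\eta\le1$, the vector $y_t$ moves by at most $R$ in an epoch. Hence each $\ell_i$ varies by at most $\Delta=R(R+2D)$ within an epoch. We consider the first $m$ epochs, where the constant $m$ is chosen below. During them, $\|y_t\|\le\|y_0\|+mR$.

Fix $l>0$ with $a:=\alpha[l]<\beta$. Call a prompt *high* in an epoch if $\ell_i>l+\Delta$ at the start of that epoch. A high prompt has $\alpha\le a$ throughout the epoch. By Theorem 3.2, the expected number of useful steps on high prompts is at most $mnA_T^a=o(1/\eta)$.

Every other prompt has $\ell_i\le l+2\Delta$ throughout the epoch. By concavity,
$$\theta^\top\nabla\ell_i(\theta)\le\ell_i(\theta)-\ell_i(0)\le\ell_i(\theta)+\log K .$$
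These prompts therefore satisfy $y_t^\top\nabla\ell_i(\theta_t)\le C_1:=l+2\Delta+\log K+RD$.

At a useful step,
$$\|y_{t+1}\|^2-\|y_t\|^2\le2\eta\hat\sigma\,y_t^\top\nabla\ell_i+2\eta\hat\sigma\,y_t^\top(\bar z-\nabla\ell_i)+\eta^2R^2/4 .$$
There are at most $2m/\eta$ such steps. The last terms sum to $O(\eta)$. The middle terms are martingale differences with total variance $O(\eta)$. The first terms contribute $o_P(1)$ on high prompts and at most $2mC_1$ on the others. At the end of epoch $m$, or at $\kappa$ if that comes first, we obtain
$$\|y\|^2\le\|y_0\|^2+2mC_1+o_P(1).$$

Since $Pv=0$, each useful step raises $v^\top y_t$ by at least $\eta\sigma_1\gamma$. Completing $m$ epochs would therefore force $\|y\|\ge m\sigma_1\gamma-\|y_0\|$. For a large enough constant $m$, the two bounds are incompatible. So whp fewer than $m$ epochs are completed, and $\|\theta_t\|\le\|y_0\|+mR+D$ for all $t<\kappa$.

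On this ball every $V_i$ is bounded below, and
$$\|\nabla J\|\ge v^\top\nabla J\ge\frac\gamma n\sum_{i\in\mathcal A}V_i .\qquad∎$$

## F Analysis of Streak IS-GRPO

Let $\omega_j=\binom{2j}j4^{-j}$, a decreasing sequence. The binomial series gives, for $0\le x<1$,
$$\sum_j\omega_jx^j=(1-x)^{-1/2},\qquad\sum_Lh(L)x^L=(1-x)^{-3/2},\qquad h(L)=\sum_{j\le L}\omega_j.\tag{5}$$
Also $h(L)=2\Gamma(L+3/2)/(\sqrt\pi\,\Gamma(L+1))$. Log-convexity of $\Gamma$ therefore gives
$$h(L)^2\le\tfrac4\pi(L+1).\tag{6}$$

### F.1 Proof of Theorem 3.7

A draw resets the counter with probability $2V$. Indexed by the prompt's own draws, the counter is a positive recurrent chain with stationary law $2V(1-2V)^L$. By (5), the stationary mean of $1/s$ is
$$\sqrt2\cdot2V\cdot(2V)^{-3/2}=V^{-1/2}.$$
The ergodic theorem gives $H(0,M)/M\to V^{-1/2}$. The frequencies follow as in Appendix C.2.

Suppose $s=f(L)$ has the same harmonic mean for all $p$. Then $\sum_Lx^L/f(L)=\sqrt2(1-x)^{-3/2}$ for $x\in[1/2,1)$. Comparing coefficients gives $1/f=\sqrt2h$. ∎

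### F.2 Auxiliary Lemmas

**Lemma F.1.** $\mathbb E\sum_{t<T}\|g_t\|^2\le R^2T/(2\pi)$.

*Proof.* Let $L$ be the counter of the drawn prompt. Since $\hat v\le1/2$, we have $\|g_t\|^2\le R^2h(L)^2\hat v/4$. Given the past and the drawn prompt, $\mathbb E\hat v=V$, which is half the reset probability. By (6),
$$\mathbb E\|g_t\|^2\le\frac{R^2}{2\pi}\,\mathbb E\big[(L+1)\mathbf 1\{\text{reset at step }t\}\big].$$
A reset at counter $L$ ends a run of $L+1$ draws of that prompt. These runs are disjoint, so their lengths sum to at most $T$. ∎

Put $w_t=n/S_t\ge\sqrt2$ and $W=\sum_{t<T}w_t$.

**Lemma F.2.** For an absolute constant $c$, we have $\mathbb E[T/W]\le\frac1T\sum_{t<T}\mathbb E\mu_t+c\rho^{1/12}$.

*Proof.* Let $\epsilon=\rho^{1/12}$. Since $T/W\le1$, we may assume $\epsilon\le1/2$. Put $\Lambda=\lceil\epsilon^{-3}\rceil$. All constants in this proof are absolute.

*Blocks.* Partition the steps into blocks. A new block starts as soon as $\theta_t$ is farther than $8\epsilon/R$ from its value at the start of the current block. The block containing $t$ is determined by $\mathcal F_t$.

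The function $\sqrt{V_i}=1/(2\cosh(\ell_i/2))$ is $R/8$-Lipschitz in $\theta$. For a block $I$ starting at $t_I$, put $\sigma_{I,i}=\min\{1/2,\sqrt{V_i(\theta_{t_I})}+\epsilon\}$. Then $\sigma_{I,i}\ge\epsilon$, and for $t\in I$,
$$\sqrt{V_i(\theta_t)}\le\sigma_{I,i}\le\sqrt{V_i(\theta_t)}+2\epsilon.\tag{7}$$

Call a pair $(I,i)$ a *cell*. There are at most $1+\eta R\sum_t\|g_t\|/(8\epsilon)$ blocks, and Lemma F.1 gives $\mathbb E\sum_t\|g_t\|\le RT$. So the expected number of cells is at most $T\rho/\epsilon=T\epsilon^{11}$. By Cauchy–Schwarz, any variables $M$ indexed by cells satisfy
$$\mathbb E\sum_{\rm cells}|M|\le\Big(T\epsilon^{11}\,\mathbb E\sum_{\rm cells}M^2\Big)^{1/2}.\tag{8}$$

*One cell.* Write $\sigma=\sigma_{I,i}$ and $x=1-2\sigma^2$. Let $N_j$ count the draws of $i$ in $I$ made with counter at least $j$. Let $M_j$ be the sum of $\mathbf 1\{\text{reset}\}-2V_i(\theta_t)$ over the draws counted by $N_{j-1}$. Martingale differences are orthogonal, so $\mathbb E\sum_{\rm cells}M_j^2\le T$.

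Consider a draw with counter at least $j-1$ and no reset. Unless it is the last draw of the cell, the next draw in the cell has counter at least $j$. By (7), this gives $N_j\ge xN_{j-1}-1-|M_j|$. Iterating, for $j\le\Lambda$,
$$N_j\ge x^jN_0-e,\qquad e:=\sum_{r=1}^\Lambda(1+|M_r|).$$

Let $Y_t=\sqrt2\,h(L\wedge\Lambda)$, where $L$ is the counter of the drawn prompt $i_t$. The $\omega_j$ decrease, and $x^\Lambda\le\exp(-2/\epsilon)\le\epsilon$. Hence (5) gives $\sqrt2\sum_{j\le\Lambda}\omega_jx^j\ge(1-\epsilon)/\sigma$, and so
$$\sum_{t\in I,\ i_t=i}Y_t=\sqrt2\sum_{j\le\Lambda}\omega_jN_j\ge\frac{(1-\epsilon)N_0}\sigma-\sqrt2\,h(\Lambda)\,e.\tag{9}$$
On the other hand, $Y_t\le1/s_{i_t}$, so $\mathbb E[\mathbf 1\{i_t=i\}Y_t\mid\mathcal F_t]\le w_t/n$. With $W_I=\sum_{t\in I}w_t$, this gives
$$\sum_{t\in I,\ i_t=i}Y_t\le W_I/n+M'.\tag{10}$$
Here $M'$ is the martingale part of the sum, and $\mathbb E\sum_{\rm cells}(M')^2\le2h(\Lambda)^2T$.

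*Summing.* Combine (9) and (10), multiply by $\sigma\le1$, and sum over $i$. With $\bar\sigma_I=\frac1n\sum_i\sigma_{I,i}$, we obtain
$$|I|\le\bar\sigma_IW_I+e_I,\qquad e_I:=\epsilon|I|+\sum_i\big(\sqrt2\,h(\Lambda)\,e+|M'|\big).$$
Let $\mathcal E=\sum_Ie_I$. By (6), (8) and the bound on the number of cells,
$$\mathbb E\mathcal E\le\epsilon T+O(\Lambda^{3/2}\epsilon^{11/2}T)=O(\epsilon T).$$
Now $|I|-e_I\le\min\{|I|,\bar\sigma_IW_I\}\le(|I|\bar\sigma_IW_I)^{1/2}$. Summing over blocks and applying Cauchy–Schwarz gives $T-\mathcal E\le(W\sum_I|I|\bar\sigma_I)^{1/2}$. Therefore
$$T^2-2T\mathcal E\le W\sum_I|I|\bar\sigma_I .$$
Divide by $TW$, and use $W\ge T$ and (7):
$$\frac TW\le\frac1T\sum_{t<T}\mu_t+2\epsilon+\frac{2\mathcal E}T .$$
Taking expectations completes the proof. ∎

### F.3 Proof of Theorem 3.8

By Lemma 2.1, $\hat v\bar z$ has conditional mean $V_i\nabla\ell_i=\nabla p_i$. Hence
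$$\mathbb E[g_t\mid\mathcal F_t]=\sum_i\frac{s_i}{S_t}\,\frac{\nabla p_i(\theta_t)}{2s_i}=\frac{w_t}2\nabla J(\theta_t).$$
Since $J$ is $R^2/4$-smooth,
$$\mathbb E[J(\theta_{t+1})\mid\mathcal F_t]\ge J(\theta_t)+\frac{\eta w_t}2\|\nabla J(\theta_t)\|^2-\frac{\eta^2R^2}8\,\mathbb E[\|g_t\|^2\mid\mathcal F_t].$$
Sum over $t$, and use $J\le1$, Lemma F.1 and $R^4=4X_{\max}^4$. This gives
$$\mathbb E\sum_{t<T}w_t\|\nabla J(\theta_t)\|^2\le2TU_T .$$
The first claim follows from $w_t\ge\sqrt2$.

For the second claim, let $m=\min_{t<T}\|\nabla J(\theta_t)\|$. By Cauchy–Schwarz and Lemma F.2,
$$(\mathbb Em)^2\le\mathbb E[m^2W]\;\mathbb E[1/W]\le2U_T\,\mathbb E[T/W]\le\Big(\frac45C(T)+2c\rho^{1/12}\Big)U_T .\qquad∎$$
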